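# Deep ReLU Networks with Random Gaussian Weights: Sharp Widths for Relative Angle and Distance Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide ReLU network with Gaussian weights changes angles and distances according to an explicit rule. We determine how wide a finite network must be to follow this rule up to a factor $1\pm\delta$, simultaneously for all pairs of data points, however close. Let $L$ be the depth and $k$ the squared Gaussian mean width of the normalized secants of the data. We prove that width $C\delta^{-2}kL\log(2L)$ suffices for the angles and width $C\delta^{-2}kL^2$ for the Euclidean distances. We also prove matching lower bounds, including the logarithm. At the smaller width the network already satisfies the bi-Lipschitz bounds of its infinite-width limit, up to the same factor. For one layer, we obtain a relative-error form of the distance theorem of Giryes, Sapiro and Bronstein with the optimal number $\delta^{-2}k$ of neurons.

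## I. Introduction

Deep neural networks (DNN) usually start their training from random weights. The geometry that a random network imposes on the data is therefore the starting point of learning. In this work we ask how accurately this geometry can be predicted when the data have a low intrinsic dimension.

Linear random maps indicate what to aim for. By the theorems of Johnson and Lindenstrauss [1] and Gordon [2], a Gaussian matrix with $C\delta^{-2}k$ rows preserves all the distances in a set up to a factor $1\pm\delta$, where $k$ is the squared mean width of its normalized secants. A relative error is even more important for DNN. After $L$ layers all the predicted angles are $O(1/L)$, so a fixed additive error says little about them. We first review what is known.

Giryes, Sapiro and Bronstein [3, Theorems 3 and 4] described the action of one Gaussian ReLU layer on the distances and angles in a bounded set $K$. Their error $\delta$ is additive, and they assume $m\ge C\delta^{-4}\omega(K)^4$ neurons, where $\omega(K)$ is the mean width. Gülcü and Güngör [4] pointed out that the angle affects the distance in the direction opposite to the one stated there. We use the corrected sign. Dirksen *et al.* [5] gave related estimates for a layer with random biases.

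Xia and Zhou [6, Theorem 3.1] obtained a relative error for one layer on a cone. Their number of neurons is $C_\delta$ times the squared mean width of the normalized differences. They leave the optimal $C_\delta$ open [6, Remark 3.2].

For deep networks, Daniely *et al.* [7] bounded the additive error for a fixed pair of inputs. Buchanan *et al.* [8] used martingales to control angles uniformly over data lying on curves, and Jakub and Nica [9] studied the evolution of the logarithm of one angle. Hand and Voroninski [10] and Cocola [11] imposed a uniform concentration condition on each layer separately. Dirksen *et al.* [12] showed that a scalar-valued network on $\mathbb R^d$ has Lipschitz constant of order $\sqrt{d\log(eL)}$ once its width exceeds $CdL^6\log(eL)$.

The closest work on depth is that of Matzberger and Prochno [13], who found the exact bi-Lipschitz constants of the infinite-width network. For a fixed antipodal pair, they showed that the angle is predicted correctly when $L\ll m$, whereas fluctuations of the lengths spoil the distance when $\sqrt m\ll L\ll m$. The uniform inverse estimate behind their Theorem D uses width of order $dL^3\log(eL)$ for a $d$-dimensional input.

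### A. Contributions

We prove a counterpart of Gordon's theorem for ReLU networks of any depth, on an arbitrary set of directions. For relative error $\delta$, the widths are as follows.

| Quantity, uniformly over all pairs | Sufficient width | Matching lower bound |
|---|---|---|
| Distances, one layer | $\delta^{-2}k$ | yes |
| Angles, $L$ layers | $\delta^{-2}kL\log(2L)$ | yes, for $L\ge C$ |
| Distances, $L$ layers | $\delta^{-2}kL^2$ | yes |
| Bi-Lipschitz bounds, $L$ layers | $\delta^{-2}kL\log(2L)$ | not claimed |

The first row determines the dependence on $\delta$ left open in [6]. The last row lowers the depth factor in the inverse estimate of [13] from $L^3\log L$ to $L\log L$, and replaces the ambient dimension by the intrinsic one.

Adding up worst-case errors layer by layer cannot give the second row. We instead treat the accumulated error as one martingale indexed by inputs and tangent directions, and bound it uniformly.

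Section II introduces the model and treats one layer. Section III states the main theorems, and Section IV deduces the stability of the whole network. Section V gives the lower bounds and Section VI concludes. The main proofs are in the appendices.

## II. Stable Embedding of a Single Layer

Let $\rho(t)=\max(t,0)$, applied element-wise. Let $M_1\in\mathbb R^{m\times n}$ and $M_2,\dots,M_L\in\mathbb R^{m\times m}$ have independent $N(0,2/m)$ entries. The representations of an input $x$ are
$$x_0=x,\qquad x_\ell=\rho(M_\ell x_{\ell-1}).$$
The variance in [3] is $1/m$, which only halves the squared distances at each layer. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $g$ is a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute as well.

Since the network is positively homogeneous, we describe the data by their set of directions $K\subset\mathbb S^{n-1}$, which we assume has at least two points. The inputs range over $\operatorname{cone}(K)=\{\lambda x:\lambda>0,\ x\in K\}$. Write $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$ for the Gaussian mean width, and let $k$ be any number with
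$$k\ge\max\{1,w(\Sigma)^2\},\qquad \Sigma=\Big\{\frac{x-y}{\|x-y\|}:x,y\in K,\ x\ne y\Big\}.\tag{1}$$
Two standard models illustrate this parameter.

*a) Unions of subspaces:* If the data lie in $N$ subspaces of dimension $d$, we may take $k=C(d+\log N)$. This includes low-rank Gaussian mixtures and finite sets.

*b) Sparse signals:* If the data are $s$-sparse in a dictionary with $N$ atoms, we may take $k=Cs\log(eN/s)$.

Put $\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. The arc-cosine formula of Cho and Saul [14] reads
$$\mathbb E\langle x_1,y_1\rangle=\langle x,y\rangle+\|x\|\|y\|\,\psi(\angle(x,y)).\tag{2}$$

**Theorem 1.** *Let $0<\delta\le1/2$ and $m\ge C\delta^{-2}k$. With probability at least $1-e^{-k}$, all $x,y\in\operatorname{cone}(K)$ satisfy*
$$\Big|\|x_1-y_1\|^2-\big(\|x-y\|^2-2\|x\|\|y\|\psi(\angle(x,y))\big)\Big|\le\delta\|x-y\|^2.\tag{3}$$

This follows from the case $L=1$ of Theorem 3 below.

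**Remark 1.** In both models above, $k$ has the same order as the bound on $\omega(K)^2$ used in [3]. Thus $\delta^{-4}k^2$ neurons are replaced by $\delta^{-2}k$, and the error becomes relative. For general sets $k$ can be much larger than $\omega(K)^2$, but $\omega(K)$ alone cannot control a relative error. For example, $K=\{x\in\mathbb S^{n-1}:\|x\|_1\le2\}$ has $\omega(K)^2=O(\log n)$. Its cone has interior points, so no layer with $m<n$ is injective on it.

## III. Distance and Angle Distortion

We measure angles by $h(x,y)=1-\cos\angle(x,y)$, so that
$$\|x-y\|^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|h(x,y).$$
By (2), an infinitely wide layer preserves lengths and replaces $h$ by
$$F(h)=h-\Psi(h),\qquad \Psi(h)=\psi(\arccos(1-h)).$$
Let $F^\ell$ be the $\ell$-th iterate of $F$. For a given pair $x,y$ we write
$$h_\ell=h(x_\ell,y_\ell),\qquad \bar h_\ell=F^\ell(h_0),\qquad D_L(x,y)^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|\bar h_L .$$
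Thus $\bar h_\ell$ and $D_L$ are the infinite-width predictions.

Differentiation gives $\Psi'(h)=\arccos(1-h)/\pi$. Hence $F$ is increasing and concave on $[0,2]$, with $0\le F'\le1$ and $h/2\le F(h)\le h$. Also $\Psi(h)\asymp h^{3/2}$, which gives $F(h)^{-1/2}-h^{-1/2}\asymp1$. Summing over the layers, we get for $h_0>0$
$$\bar h_\ell^{-1/2}-h_0^{-1/2}\asymp\ell,\qquad \sum_{\ell\ge0}\bar h_\ell\le C\sqrt{h_0}.\tag{4}$$

**Theorem 2 (angles).** *Let $0<\delta\le1/2$ and $m\ge C\delta^{-2}kL\log(2L)$. With probability at least $1-e^{-k}$, for all $\ell\le L$ and all $x,y\in K$,*
$$|h_\ell-\bar h_\ell|\le\delta\,\bar h_\ell,\tag{5}$$
$$\big|\|x_\ell\|-1\big|\le\delta,\qquad \big|\|x_\ell\|-\|y_\ell\|\big|\le\delta\|x-y\|.\tag{6}$$

**Theorem 3 (distances).** *Let $0<\delta\le1/2$ and $m\ge C\delta^{-2}kL^2$. With probability at least $1-e^{-k}$, for all $x,y\in\operatorname{cone}(K)$,*
$$\big|\|x_L-y_L\|^2-D_L(x,y)^2\big|\le\delta\,D_L(x,y)^2.\tag{7}$$

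The proofs appear in Appendices A and B. By homogeneity, (5) holds on all of $\operatorname{cone}(K)$. Since (1) only bounds $k$ from below, a larger $k$ may be used to lower the failure probability.

By (4) and (5), an input angle $\theta$ becomes an angle of order $\theta/(1+L\theta)$. Angles far below $1/L$ are almost unchanged, and the larger ones are compressed to order $1/L$. The error in (5) is small compared with this compressed value, and no separation between the data points is assumed.

## IV. Embedding of the Entire Network

Stability of the network does not require the quadratic width of Theorem 3. Let $\kappa_L=F^L(2)/2\asymp L^{-2}$. The optimal lower and upper Lipschitz constants of the infinite-width network are $\sqrt{\kappa_L}$ and $1$ [13, Theorem A].

**Corollary 4.** *Let $0<\delta\le1/2$ and $m\ge C\delta^{-2}kL\log(2L)$. With probability at least $1-e^{-k}$, for all $x,y\in\operatorname{cone}(K)$,*
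$$(1-\delta)\kappa_L\|x-y\|^2\le\|x_L-y_L\|^2\le(1+\delta)\|x-y\|^2.\tag{8}$$

*Proof:* Apply Theorem 2 with $\delta'=\delta/10$. Assume $\|y\|\le\|x\|$, and put $A=\|x_L\|/\|x\|$ and $B=\|y_L\|/\|y\|$. The function $F^L$ is concave and vanishes at $0$, so $\kappa_Lh_0\le\bar h_L\le h_0$. The vectors $Ax$ and $By$ have the same lengths as $x_L$ and $y_L$. Hence (5) gives
$$(1-\delta')\kappa_L\|Ax-By\|^2\le\|x_L-y_L\|^2\le(1+\delta')\|Ax-By\|^2 .$$
Now $Ax-By=A(x-y)+(A-B)y$. By (6), $|A-1|\le\delta'$ and $|A-B|\|y\|\le\delta'\|y\|\sqrt{2h_0}\le\delta'\|x-y\|$. So $\|Ax-By\|$ lies within a factor $1\pm2\delta'$ of $\|x-y\|$. $\square$

## V. The Role of Depth

The different depth factors in Theorems 2 and 3 are both necessary, already when the data fill a subspace.

**Theorem 5.** *Let $k\ge2$ be an integer and $K=\mathbb S^{k-1}\subset\mathbb R^k$, so that (1) holds.*

*(i) If $L\ge1$, $0<\delta\le1/2$ and $m\le c\delta^{-2}kL^2$, then with probability at least $1/4$ some pair violates (7).*

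*(ii) If $L\ge C$ and $m\ge CL\log(2L)$, then with probability at least $c$,*
$$\sup_{x\ne y\in K}\Big|\frac{h_L}{\bar h_L}-1\Big|\ge c\min\Big\{1,\sqrt{\frac{kL\log(2L)}m}\Big\}.$$

The proof is in Appendix C. Part (i) develops the effect that [13] identified for one pair. The first layer creates differences in length of order $\sqrt{k/m}$. Later layers do not remove them, while they shrink the angular part of each distance to $O(1/L)$.

Part (ii) has a different source. There are $L^{ck}$ inputs whose deep representations form an almost regular simplex. The fluctuations of its edges are sufficiently uncorrelated that the largest one gains a factor $\sqrt{k\log L}$.

## VI. Discussion and Conclusion

A random ReLU network follows its infinite-width geometry at all scales, with the same dependence on accuracy and intrinsic dimension as a linear random projection. The price of depth is $L\log L$ for angles and $L^2$ for distances. The gap is due to the lengths of the representations, so normalizing the output lowers the width needed for predictable distances.

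Our arguments use zero biases and the rotation invariance of Gaussian weights. We have not treated other distributions or convolutional layers. We also do not know whether the width in Corollary 4 is optimal.

## Appendix A: Proof of Theorem 2

Put
$$\varepsilon=\sqrt{kL\log(2L)/m}.$$
We show that if $\varepsilon\le c$, then (5) and (6) hold with $C\varepsilon$ in place of $\delta$, outside an event of probability $\frac23e^{-k}$.

By adding zero coordinates we may assume $n\ge6$. We write the rows of $M_j$ as $\sqrt{2/m}\,g_{ji}$ and call $(j,i)$ a neuron. We put $\hat x=x/\|x\|$, and let $\hat 0$ be a fixed unit vector. For Sudakov's and Chevet's inequalities, Gaussian concentration and hypercontractivity, see [15].

We begin with two tools. First, suppose $e_0=r_0=0$ and $\lambda_\ell\in[0,1]$. Then
$$e_\ell=\lambda_\ell e_{\ell-1}+r_\ell-r_{\ell-1}\ \text{ for all }\ell\quad\Longrightarrow\quad |e_\ell|\le2\max_{j\le\ell}|r_j|.\tag{9}$$
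Indeed, $e_\ell-r_\ell$ is a convex combination of $e_{\ell-1}-r_{\ell-1}$ and $-r_{\ell-1}$.

Second, we use Bernstein's inequality for martingales [16]. Suppose martingale differences $\xi_i$ have conditional absolute $q$-th moments at most $q!\sigma_i^2b^{q-2}$ for all integers $q\ge2$, where $\sigma_i,b$ are deterministic. Then, with probability at least $1-2e^{-t}$, all their partial sums are bounded by $C((t\sum\sigma_i^2)^{1/2}+bt)$.

We apply this to
$$Z_j=\frac1m\sum_{i=1}^m\big(f_j(g_{ji})-\mathbb E_gf_j(g)\big),$$
where the function $f_j$ is determined by the first $j-1$ layers. Fix numbers $b_j,\sigma$ and $0<t\le m$. Outside an event of probability $4e^{-t}$, the following hold for every $\ell\le L$:
$$\|f_j\|_{\psi_1}\le b_j\ \ (j\le\ell)\quad\Longrightarrow\quad\Big|\sum_{j\le\ell}Z_j\Big|\le C\Big(\frac tm\sum_{j\le L}b_j^2\Big)^{1/2},\tag{10}$$
$$\|f_j\|_{\psi_1}\le C,\ \|f_j\|_{L_2}\le\sigma\ \ (j\le\ell)\quad\Longrightarrow\quad\Big|\sum_{j\le\ell}Z_j\Big|\le C\Big(\sqrt{\frac{\sigma Lt}m}+\frac tm\Big).\tag{11}$$
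Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. To obtain these, reveal the rows one at a time and replace $f_j$ by zero whenever it violates the hypothesis. For (11), use $\mathbb E|f|^q\le\|f\|_{L_2}\|f\|_{L_{2q-2}}^{q-1}\le\sigma q!C^q$.

The proof of the theorem rests on four propositions.

### A fixed pair

**Proposition 6.** *Let $x\ne y$ be fixed unit vectors, let $\log(2L)\le t\le cm/L$, and put $\tau=\sqrt{Lt/m}$. With probability at least $1-Ce^{-t}$, for all $\ell\le L$,*
$$\big|\log\|x_\ell\|\big|+\big|\log\|y_\ell\|\big|+\big|\log(h_\ell/\bar h_\ell)\big|\le C\tau .$$

*Proof:* Suppose $x_{\ell-1},y_{\ell-1}\neq0$ and $h=h_{\ell-1}>0$. Put $X=\rho(M_\ell\hat x_{\ell-1})$, $Y=\rho(M_\ell\hat y_{\ell-1})$, and
$$\alpha_1=\|X\|^2-1,\quad\alpha_2=\|Y\|^2-1,\quad\alpha_3=\frac{\|X-Y\|^2}{2F(h)}-1,\quad\alpha_4=\frac{\|X\|^2-\|Y\|^2}{\sqrt h}.$$
Given the earlier layers, each $\alpha_i$ is an average of $m$ independent centered variables of $\psi_1$-norm at most $C$. This follows from (2), the Lipschitz property of $\rho$, and $F(h)\ge h/2$. Bernstein's inequality at level $2t$ and a union bound give $|\alpha_i|\le C\sqrt{t/m}$ in all such layers, with probability at least $1-Ce^{-t}$.

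We have the identity
$$\frac{h_\ell}{F(h)}=\frac{1}{\sqrt{(1+\alpha_1)(1+\alpha_2)}}\Big(1+\alpha_3-\frac{h\alpha_4^2}{2F(h)(\|X\|+\|Y\|)^2}\Big).$$
So on this event the representations stay nonzero, $h_\ell$ stays positive, and
$$\log h_\ell=\log F(h_{\ell-1})+Z_\ell+O(t/m).$$
Here $Z_\ell=\alpha_3-(\alpha_1+\alpha_2)/2$ is the layer average of the centered function
$$f_\ell(g)=\frac{\big(\rho(\langle g,\hat x_{\ell-1}\rangle)-\rho(\langle g,\hat y_{\ell-1}\rangle)\big)^2}{F(h_{\ell-1})}-\rho(\langle g,\hat x_{\ell-1}\rangle)^2-\rho(\langle g,\hat y_{\ell-1}\rangle)^2.\tag{12}$$
In the degenerate cases we set $f_\ell=0$.

Let $e_\ell=\log(h_\ell/\bar h_\ell)$. The mean value theorem in the variable $\log h$ gives
$$e_\ell=\lambda_\ell e_{\ell-1}+Z_\ell+O(t/m),\qquad\lambda_\ell=\frac{h^*F'(h^*)}{F(h^*)}\in[F'(h^*),1],\tag{13}$$
for some $h^*$ between $h_{\ell-1}$ and $\bar h_{\ell-1}$. The upper bound on $\lambda_\ell$ follows from concavity. By (10) and (9), $|e_\ell|\le C(\tau+\tau^2)$.

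Finally, $\log\|x_\ell\|^2$ is the sum over the layers of $\alpha_1+O(t/m)$, so (10) bounds it too. The same holds for $y$. $\square$

### From fixed directions to all directions

Fine nets of $\Sigma$ can be too large for a union bound. The next proposition avoids them by using the first Gaussian matrix.

**Proposition 7.** *Let $U,V$ be Euclidean spaces with unit balls $B_U,B_V$ and $\dim V\ge2$. Let $G:V\to\mathbb R^m$ be a standard Gaussian matrix, let $T\subset B_V$ be symmetric, and let $s\ge\max\{2,\dim U,w(T)^2\}$. Consider the bilinear form*
$$H((e,f),(e',f'))=\mathcal A((e,Gf),(e',Gf'))+\gamma\langle f,f'\rangle,$$
*where the bilinear form $\mathcal A$ and the scalar $\gamma$ are random and jointly independent of $G$. Suppose that*
$$\mathbb P(|H(z,z')|>\lambda)\le e^{-C_0s}\quad\text{for all fixed }z,z'\in B_U\times B_V,$$
*where $C_0$ is a large absolute constant. Then, with probability at least $1-e^{-s}$, we have $|H(z,z')|\le C\lambda$ for all $z,z'\in B_U\times T$.*

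*Proof:* Write $\|\cdot\|_s$ for the $L_s$-norm over $G$ alone. The variable $Y=H(z,z')$ is a polynomial of degree at most two in $G$. Hypercontractivity, applied separately to its mean, its odd part and the remainder, gives $\|Y\|_{2s}\le C\|Y\|_s$. The Paley–Zygmund inequality for $|Y|^s$ then gives $\mathbb P_G(|Y|\ge\|Y\|_s/2)\ge e^{-Cs}$. Hence $\|Y\|_s>2\lambda$ has probability at most $e^{-(C_0-C)s}$.

Take a $1/4$-net $\mathcal N$ of $B_U$ with at most $9^s$ points, and orthonormal $f_1,f_2\in V$. Regard $U$ and $V$ as subspaces of $U\oplus V$. With probability at least $1-e^{-2s}$,
$$\|H(z,z')\|_s\le2\lambda\quad\text{for all }z,z'\in\mathcal N\cup\{f_1,f_2\}.$$
Fix such $(\mathcal A,\gamma)$. We show that the supremum of each block of $H$ has $L_s$-norm at most $C\lambda$. Markov's inequality then finishes the proof. Note that a maximum over $C^s$ variables costs only a factor $C$ in $L_s$.

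On $B_U\times B_U$, the supremum is at most twice the maximum over $\mathcal N\times\mathcal N$.

For $e\in\mathcal N$ we can write $H(e,f)=\langle b_e,Gf\rangle$. Testing with $f_1$ gives $\sqrt s\|b_e\|\le C\lambda$. By Gaussian concentration, the supremum over $f\in T$ has $L_s$-norm at most $\|b_e\|(w(T)+C\sqrt s)\le C\lambda$. Passing from $\mathcal N$ to $B_U$ costs a factor $4/3$. The other mixed block is treated in the same way.

On $V\times V$, write $H(f,f')=\langle Gf,AGf'\rangle+\gamma\langle f,f'\rangle$. The mean of $H(f_1,f_1)$ is $\operatorname{tr}A+\gamma$. The variable $H(f_1,f_2)$ is distributed as $\|Ag\|$ times an independent standard normal. Therefore
$$|\operatorname{tr}A+\gamma|\le2\lambda,\qquad\sqrt s\|A\|_F+s\|A\|\le C\lambda .$$
Let $G'$ be an independent copy of $G$. Jensen's inequality and the change of variables $(G\pm G')/\sqrt2$ give
$$\Big\|\sup_{f,f'\in T}\big|\langle Gf,AGf'\rangle-\operatorname{tr}A\,\langle f,f'\rangle\big|\Big\|_s\le2\Big\|\sup_{f,f'\in T}\langle Gf,AG'f'\rangle\Big\|_s .$$
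For a bounded set $S$ with $\operatorname{rad}(S)=\sup_{y\in S}\|y\|$, Chevet's inequality and Gaussian concentration give
$$\Big\|\sup_{f\in T,\,y\in S}\langle Gf,y\rangle\Big\|_s\le C\big(\sqrt s\operatorname{rad}(S)+w(S)\big).\tag{14}$$
Apply this conditionally on $G'$, with $S=AG'T$. A second application of (14), to the image of the unit ball under $A^T$, gives $\|\operatorname{rad}(S)\|_s\le C(\sqrt s\|A\|+\|A\|_F)$. Minkowski's inequality gives $\|w(S)\|_s\le C\sqrt s\,\mathbb E\|A^Tg\|\le C\sqrt s\|A\|_F$. The last block is thus bounded by $C\lambda$ as well. $\square$

### The linearized network

For an input $p$, let $\Lambda_j(p)$ be the diagonal matrix of its *gates* $\mathbf 1\{(M_jp_{j-1})_i>0\}$. Let $z=(v,a)$, where $v\in\mathbb R^n$ and $a=(a_1,\dots,a_L)\in\mathbb R^{mL}$. Define $u_j=u_j(p,z)$ by
$$u_0=v,\qquad u_j=\Lambda_j(p)M_ju_{j-1}+a_j .$$
We identify $v$ with $(v,0)$. In that case $u_j$ is the propagated tangent vector. The perturbation $a$ will account for gates that change.

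As in [10], let
$$Q(p,q)=2\,\mathbb E\big[\mathbf 1\{\langle g,p\rangle>0,\ \langle g,q\rangle>0\}\,gg^T\big].$$
For nonzero $p,p'$, the signs of $\langle g,p\rangle$ and $\langle g,p'\rangle$ differ with probability $\angle(p,p')/\pi$. Symmetry and the Cauchy–Schwarz inequality give
$$Q(p,p)=\mathrm{Id},\qquad\|Q(p,q)-Q(p',q)\|\le C\angle(p,p')^{1/2}.\tag{15}$$

With $u_j=u_j(p,z)$ and $u'_j=u_j(q,z')$, define the martingale
$$H_\ell(p,q;z,z')=\sum_{j\le\ell}\Big[\langle\Lambda_j(p)M_ju_{j-1},\Lambda_j(q)M_ju'_{j-1}\rangle-\langle u_{j-1},Q(p_{j-1},q_{j-1})u'_{j-1}\rangle\Big].$$
For a set $J$ of neurons, and with $q=p$, define
$$\mathcal E_J(p;z,z')=\sum_{(j,i)\in J}(M_ju_{j-1})_i(M_ju'_{j-1})_i .$$
Both expressions are bilinear in $(z,z')$.

**Proposition 8.** *Let $t,\tau$ be as in Proposition 6. Fix $p,q$ with norms in $[1/2,1]$, and sets of neurons $I,J$ with $|I|\le t$. Fix $z=(v,a)$ and $z'=(v',a')$ of norm at most $2$, with $a,a'$ supported in $I$. With probability at least $1-Ce^{-t}$, for all $\ell\le L$,*
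$$|H_\ell(p,q;z,z')|\le C\tau,\tag{16}$$
$$|\mathcal E_J(p;z,z')|\le C(|J|+t)/m.\tag{17}$$
*If also $p',q'$ are fixed, have norms in $[1/2,1]$, and satisfy $\|p-p'\|,\|q-q'\|\le\eta$, then with the same probability bound*
$$|H_\ell(p,q;v,v')-H_\ell(p',q';v,v')|\le C\tau(\tau+L\sqrt\eta)^{1/4}.\tag{18}$$

*Proof:* The variables $\langle g_{ji},\hat u_{j-1}\rangle$ are independent standard normals, because $u_{j-1}$ depends only on the earlier layers. With the stated probability, the sums of their squares over $I$ and over $J$ are at most $Ct$ and $C(|J|+t)$, respectively.

The matrix $Q(p_j,p_j)$ is the identity or zero. Expanding $\|u_j\|^2$ and summing therefore gives
$$\|u_\ell\|^2\le\|z\|^2+H_\ell(p,p;z,z)+2\|a\|\Big(\sum_{(j,i)\in I,\ j\le\ell}(M_ju_{j-1})_i^2\Big)^{1/2}.$$
If $\|u_j\|\le3$ for all $j<\ell$, then (10) bounds the right side by $4+C\tau\le9$. By induction $\|u_j\|\le3$ for all $j$, and likewise for the other trajectories involved. Now (16) follows from (10), and (17) from the Cauchy–Schwarz inequality.

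For (18), by symmetry it suffices to change $p$ alone. If $\hat p=\hat p'$, nothing changes. Otherwise Proposition 6 shows that $p_j,p'_j\ne0$ and $\angle(p_j,p'_j)\le C\eta$ for all $j$. Put $u_j=u_j(p,v)$ and $\tilde u_j=u_j(p',v)$. Telescoping gives
$$\langle u_\ell,\tilde u_\ell\rangle=\|v\|^2+H_\ell(p,p';v,v)+\sum_{j<\ell}\langle u_j,(Q(p_j,p'_j)-\mathrm{Id})\tilde u_j\rangle .$$
The analogous identities hold for $\|u_\ell\|^2$ and $\|\tilde u_\ell\|^2$. By (15) and (16), $\|u_\ell-\tilde u_\ell\|^2\le C(\tau+L\sqrt\eta)$.

The difference to be bounded is a sum of layer averages $Z_j$ with
$$f_{j+1}(g)=2\big(\mathbf 1_{\langle g,p_j\rangle>0}\langle g,u_j\rangle-\mathbf 1_{\langle g,p'_j\rangle>0}\langle g,\tilde u_j\rangle\big)\,\mathbf 1_{\langle g,q_j\rangle>0}\langle g,u_j(q,v')\rangle .$$
These functions have $\psi_1$-norm at most $C$. By Hölder's inequality, their $L_2$-norm is at most $C(\|u_j-\tilde u_j\|+\eta^{1/4})\le C(\tau+L\sqrt\eta)^{1/2}$. Apply (11). $\square$

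From now on, $T$ is the closed convex hull of $K\cup(-K)\cup\Sigma$. It is a symmetric subset of the unit ball. Since $K$ lies in a translate of $2\operatorname{conv}\Sigma$ by a unit vector, $w(T)\le3w(\Sigma)+1\le4\sqrt k$. Let $B^I$ be the unit ball of the vectors $a$ supported in $I$.

Each form in (16)–(18) has the structure required in Proposition 7. To see this, let $W$ be the span of the base points, of which there are at most four. Take $V=W^\perp$, $U=W\oplus\mathbb R^I$ and $G=\sqrt{m/2}\,M_1|_V$. The gates and representations of the base points depend only on $M_1|_W,M_2,\dots,M_L$, which are independent of $G$. The vectors $v,v'$ enter only through $M_1v$ and $M_1v'$, except in the first-layer terms $\langle v,Q(p,q)v'\rangle$. The matrix $Q(p,q)$ preserves $W$ and is a multiple of the identity on $V$. Finally, projecting $T$ onto $V$ does not increase its mean width.

Taking $t=2C_0s$ in Proposition 8 yields the following statement.

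> **Uniform form of Proposition 8.** Let $C(k+|I|+\log(2L))\le s\le cm/L$. For fixed base points and fixed $I,J,\ell$, each of (16)–(18) holds with $t=s$ and a larger constant, simultaneously for all $z,z'\in T\times B^I$, with probability at least $1-e^{-s}$.

### All base points

Let $P$ be the union of the segments $[x,y]$ with $x,y\in K$ and $\|x-y\|\le1$. Its points have norms in $[\sqrt3/2,1]$.

**Proposition 9.** *If $\varepsilon\le c$, then with probability at least $1-\frac13e^{-k}$,*
$$|H_\ell(p,q;v,v')|\le C\varepsilon\qquad\text{for all }\ell\le L,\ \ p,q\in P,\ \ v,v'\in T.$$

*Proof:* Put $R=mL/k=L^2\log(2L)/\varepsilon^2$ and $\Delta=\sqrt{Lk\log R/m}$. Then $R\ge(2L)^2$ and
$$\Delta\le C\varepsilon\sqrt{\log(1/\varepsilon)} .$$
In particular $\Delta^{5/4}\le C\varepsilon$. The constants in the union bounds below are chosen first, so that the exceptional probabilities add up to at most $\frac13e^{-k}$. The upper bound on $\varepsilon$ is chosen last.

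**Nets.** For $x\in K$, the points of $K$ within distance $\eta$ of $x$ lie in $x+\eta T$. By Sudakov's inequality, an $\eta/2$-separated set of such points has at most $e^{Ck}$ elements. Iterating over dyadic scales, $K$ has an $\eta$-net of size at most $(2/\eta)^{Ck}$ for every $\eta\le1$.

Partition the triples $(x,y,\mu)$ that describe the points $(1-\mu)x+\mu y$ of $P$ into cells of diameter at most $\eta/2$ in each coordinate. Choose one triple $(x',y',\mu')$ from each nonempty cell. The corresponding points differ by
$$(1-\mu)(x-x')+\mu(y-y')+(\mu-\mu')(y'-x')\in\eta T.$$
We obtain $P_\eta\subset P$ with $P\subset P_\eta+\eta T$ and $|P_\eta|\le(2/\eta)^{Ck}$.

**Bound on a fine net.** Let $\eta_i=(2L)^{-2^i}$ for $i\ge2$, and stop at the first index $i_*$ with $\eta_{i_*}\le R^{-3}$. Write $\eta_*=\eta_{i_*}$ and $P_*=P_{\eta_*}$. Then $\eta_*\ge R^{-6}$, so $|P_*|\le R^{Ck}$.

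At level $i$, use the uniform form of Proposition 8 with $I=\emptyset$ and $s=C2^ik\log(2L)$. The corresponding value of $\tau$ is $\tau_i\asymp2^{i/2}\varepsilon$, which is at most $C\Delta$. A union bound gives (16) for all pairs in $P_{\eta_2}$. For $3\le i\le i_*$, it gives (18) between every pair in $P_{\eta_i}$ and its nearest pair in $P_{\eta_{i-1}}$.

Since $L\sqrt{\eta_{i-1}}\le2^{-2^{i-2}}$, summing along the chain gives, for all $p,q\in P_*$, $v,v'\in T$ and $\ell\le L$,
$$|H_\ell(p,q;v,v')|\le C\varepsilon+C\sum_{i=3}^{i_*}\tau_i\big(\tau_i+2^{-2^{i-2}}\big)^{1/4}\le C\varepsilon+C\Delta^{5/4}\le C\varepsilon.\tag{19}$$

**Few gates change near a net point.** Treating changed gates as a sparse perturbation is an idea used by Allen-Zhu *et al.* [17]. Here we show that only $O(k)$ gates change in the entire network.

Call $(j,i)$ *marginal* for $p^*\in P_*$ if $|\langle g_{ji},\hat p^*_{j-1}\rangle|\le R^{-2}$. These $mL$ inner products are independent standard normals. For an integer $r\ge k$, the probability of having $r$ or more marginal neurons is at most $\binom{mL}rR^{-2r}\le(e/R)^r$. Take $r=\lceil Ck\rceil$. By a union bound, we may assume that every $p^*\in P_*$ has fewer than $r$ marginal neurons. By Proposition 6 with $t=Ck\log R$, we may also assume $\|p^*_j\|\ge1/2$ for all $p^*\in P_*$ and all $j$.

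There are at most $R^{Ck}$ sets $I$ with $|I|\le4r$. Apply the uniform form of Proposition 8 with $s=Ck\log R$ and a union bound. For all such $I$, all $p^*,q^*\in P_*$, all $\ell$ and all $z,z'\in T\times B^I$, we get
$$|H_\ell(p^*,q^*;z,z')|\le C\Delta,\qquad\mathcal E_I(p^*;z,z)\le C\Delta^2,\qquad\mathcal E_{\rm all}(p^*;z,z)\le CL,\tag{20}$$
where "all" is the set of all neurons. The rest of the proof is deterministic.

Call $z=(v,a)$ *controlled at $p^*$* if $v\in T$, the vector $a$ is supported in a set $I$ of at most $4r$ neurons, and
$$|a_{ji}|\le|(M_ju_{j-1}(p^*,z))_i|\quad\text{for all }(j,i).$$
For such $z$ we have $z/\max(1,\|a\|)\in T\times B^I$. So (20) gives $\|a\|^2\le C\Delta^2\max(1,\|a\|^2)$. Since $\Delta$ is small, it follows that
$$\|a\|\le C\Delta\le1,\qquad\sum_{j\le L}\|M_ju_{j-1}(p^*,z)\|^2\le CL.\tag{21}$$

Let $p\in p^*+\eta_*T$. Let $I_\ell$ be the set of neurons in the first $\ell$ layers whose gates differ at $p$ and $p^*$. We prove $|I_\ell|\le2r$ by induction, starting from $I_0=\emptyset$.

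Suppose this holds for some $\ell<L$, and put $d_j=(p_j-p^*_j)/\eta_*$. For real $\alpha,\beta$,
$$\rho(\alpha)-\rho(\beta)-\mathbf 1_{\beta>0}(\alpha-\beta)=(\mathbf 1_{\alpha>0}-\mathbf 1_{\beta>0})\alpha .$$
The right side vanishes if the two gates agree, and is at most $|\alpha-\beta|$ in absolute value otherwise. Hence $d_j=u_j(p^*,z)$ for $j\le\ell$, where $z=(d_0,a)$ is controlled and $a$ is supported in $I_\ell$. By (21),
$$\sum_{j\le\ell+1}\|M_jd_{j-1}\|^2\le CL.$$
A neuron $(j,i)\in I_{\ell+1}$ that is not marginal satisfies
$$(M_jd_{j-1})_i^2\ge\eta_*^{-2}(M_jp^*_{j-1})_i^2\ge R^2/(2m).$$
There are therefore at most $CLm/R^2=Ck/R\le r$ such neurons. Together with the marginal ones, this gives $|I_{\ell+1}|\le2r$ and completes the induction.

Since $\|d_j\|\le\|M_jd_{j-1}\|$, we also obtain $p_j\ne0$ and $\angle(p_j,p^*_j)\le C\sqrt L\,\eta_*$ for all $j\le L$.

**Bound for all $p,q\in P$.** Choose $p^*,q^*\in P_*$ with $p-p^*\in\eta_*T$ and $q-q^*\in\eta_*T$. Let $I$ be the union of the two sets of changed gates, so that $|I|\le4r$. For $v\in T$, put
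$$u_j=u_j(p,v),\qquad a_j=(\Lambda_j(p)-\Lambda_j(p^*))M_ju_{j-1}.$$
Then $z=(v,a)$ is controlled at $p^*$, and $u_j=u_j(p^*,z)$. Define $u'_j$ and $z'$ in the same way from $q,q^*,v'$.

The sums $H_\ell(p,q;v,v')$ and $H_\ell(p^*,q^*;z,z')$ involve the same vectors $u_j,u'_j$. Their gates differ only on $I$. By (20) and the Cauchy–Schwarz inequality, this contributes at most $C\Delta^2$ to their difference.

By (15), their matrices $Q$ differ by at most $C(\sqrt L\eta_*)^{1/2}$ in norm. Since $\|u_j\|\le\|M_ju_{j-1}\|$, and likewise for $u'_j$, (21) gives $\sum_j\|u_j\|\|u'_j\|\le CL$. The matrices $Q$ thus contribute at most $CL^{5/4}R^{-3/2}\le C\varepsilon$.

Finally, bilinearity, (20) and $\|a\|,\|a'\|\le C\Delta$ give
$$|H_\ell(p^*,q^*;z,z')-H_\ell(p^*,q^*;v,v')|\le C\Delta^2 .$$
Combining these estimates with (19) proves the proposition. $\square$

### Proof of Theorem 2

We work on the event of Proposition 9.

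**Integration along segments.** For $x,y\in K$, put $S_\ell(x,y)=H_\ell(x,y;x,y)$. Since $u_j(x,x)=x_j$,
$$S_\ell(x,y)=\sum_{j\le\ell}\Big[\langle x_j,y_j\rangle-2\,\mathbb E_g\,\rho(\langle g,x_{j-1}\rangle)\rho(\langle g,y_{j-1}\rangle)\Big].$$
Let $x'\in K$ with $\|x-x'\|\le1$, and put $v=x'-x$ and $p(s)=x+sv$. For a Lipschitz function $\phi$ we have $(\rho\circ\phi)'=\mathbf 1_{\phi>0}\,\phi'$ almost everywhere. Hence $p(s)_j$ has derivative $u_j(p(s),v)$ for almost every $s$. Applying the same rule under $\mathbb E_g$, and using Fubini's theorem, we obtain
$$S_\ell(x',y)-S_\ell(x,y)=\int_0^1H_\ell(p(s),y;v,y)\,ds,$$
$$S_\ell(x,x)-2S_\ell(x,x')+S_\ell(x',x')=\int_0^1\!\!\int_0^1H_\ell(p(s),p(s');v,v)\,ds\,ds' .$$
Since $v\in\|v\|T$, it follows that
$$\begin{gathered}|S_\ell(x,y)|\le C\varepsilon,\qquad|S_\ell(x',y)-S_\ell(x,y)|\le C\varepsilon\|x-x'\|,\\ |S_\ell(x,x)-2S_\ell(x,x')+S_\ell(x',x')|\le C\varepsilon\|x-x'\|^2.\end{gathered}\tag{22}$$
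When $\|x-x'\|>1$, the last two bounds follow from the first. So (22) holds for all $x,x',y\in K$.

We have $\|x_\ell\|^2=1+S_\ell(x,x)$, and $S_\ell$ is symmetric. Thus (22) proves (6).

Put $b_\ell=\|x_\ell\|\|y_\ell\|=1+O(\varepsilon)$. By (2) and (22),
$$\|x_\ell-y_\ell\|^2=2h_0-2\sum_{j<\ell}b_j\Psi(h_j)+O(\varepsilon h_0).\tag{23}$$
In particular, $x\mapsto x_\ell$ is $2$-Lipschitz on $K$, and $h_\ell\le Ch_0$.

**Pairs with $h_0\le L^{-2}$.** By (6), the left side of (23) equals $2h_\ell+O(\varepsilon h_0)$. Also $\sum_{j<L}\Psi(h_j)\le CLh_0^{3/2}\le Ch_0$. Hence
$$h_\ell=h_0-\sum_{j<\ell}\Psi(h_j)+r_\ell,\qquad r_0=0,\quad|r_\ell|\le C\varepsilon h_0 .$$
Equivalently, $h_\ell=F(h_{\ell-1})+r_\ell-r_{\ell-1}$. Since $0\le F'\le1$, (9) gives $|h_\ell-\bar h_\ell|\le C\varepsilon h_0$. By (4), $\bar h_\ell\ge ch_0$, and (5) follows.

**Pairs with $h_0>L^{-2}$.** Here (4) gives $\bar h_\ell\ge cL^{-2}$. Regard $e_\ell=h_\ell-\bar h_\ell$ as a function on all of $K\times K$. It satisfies $e_\ell=\lambda_\ell e_{\ell-1}+\nu_\ell$, where
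$$\lambda_\ell=\int_0^1F'(\bar h_{\ell-1}+se_{\ell-1})\,ds\in[0,1],$$
$$\nu_\ell=h_\ell-F(h_{\ell-1})=\frac{(b_\ell-b_{\ell-1})(1-F(h_{\ell-1}))-(S_\ell-S_{\ell-1})}{b_\ell}.$$
The functions $h_\ell$ and $\bar h_\ell$ are $C$-Lipschitz. By (6) and (22), $\nu_\ell$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz. In particular $|e_\ell|\le CL\varepsilon$.

Move $x$ and $y$ within $K$ by at most $\eta\le1$. Since $F'$ is Hölder continuous with exponent $1/2$, each $\lambda_\ell$ changes by at most $C\sqrt\eta$. By the recursion, each layer adds at most $CL\varepsilon\sqrt\eta$ to the change in $e_\ell$. The total change is at most $CL^2\varepsilon\sqrt\eta$.

Take $\eta=(2L)^{-8}$ and an $\eta$-net of $K$ with at most $(2L)^{Ck}$ points. Proposition 6 with $t=Ck\log(2L)$ gives $|e_\ell|\le C\varepsilon\bar h_\ell$ for all pairs in the net, outside an event of probability $\frac13e^{-k}$. For our pair it follows that
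$$|e_\ell|\le C\varepsilon(\bar h_\ell+C\eta)+C\varepsilon L^{-2}\le C\varepsilon\bar h_\ell .$$
This proves (5). $\square$

## Appendix B: Proof of Theorem 3

Put $\varepsilon_1=L\sqrt{k/m}$. Since $\log(2L)\le L$, we have $\varepsilon\le\varepsilon_1$. We work on the event of Appendix A, where (5) and (6) hold with $C\varepsilon$ in place of $\delta$. As in [13], we use the fact that a difference of two lengths fluctuates less than either length.

**Bound for a fixed pair.** Fix $x\neq y$ in $K$ and $1\le t\le cm/L$, and put $d=\|x-y\|$. The difference $\|x_\ell\|^2-\|y_\ell\|^2$ is a sum of layer averages $Z_j$ with
$$f_{j+1}(g)=2\rho(\langle g,x_j\rangle)^2-2\rho(\langle g,y_j\rangle)^2 .$$
If $\big|\|x_j\|-\|y_j\|\big|\le\sqrt{d/L}$, then (5) and (6) give
$$\|f_{j+1}\|_{\psi_1}\le C\|x_j-y_j\|\le C(\bar h_j+d/L)^{1/2}.$$
By (4), the squares of these deterministic bounds sum to at most $Cd$. So (10) and induction on $\ell$ give, outside a further event of probability $4e^{-t}$,
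$$\big|\|x_\ell\|-\|y_\ell\|\big|\le C\sqrt{dt/m}\le\sqrt{d/L}\qquad(\ell\le L).\tag{24}$$

**Bound for all pairs in $K$.** Take $2^{1-i}$-nets of $K$ for $i=0,1,\dots$, the first being a single point. Stop at the first scale that is at most $1/L$. Join each point at level $i$ to a nearest point at level $i-1$, and apply (24) to this link with $t=Ck(i+1)$. This value is admissible because $t\le Ck\log(2L)$. The exceptional probabilities sum to at most $\frac13e^{-k}$.

By (6), the step from an arbitrary point of $K$ to the last net changes the output length by at most $C\varepsilon/L$. Hence, for all $x,y\in K$,
$$\big|\|x_L\|-\|y_L\|\big|\le C\sum_{i\ge1}\sqrt{2^{-i}k(i+1)/m}+C\varepsilon/L\le C\varepsilon_1/L .$$
Combining this with (6) and (4),
$$\big|\|x_L\|-\|y_L\|\big|\le C\varepsilon_1\min\{\|x-y\|,1/L\}\le C\varepsilon_1\sqrt{\bar h_L}.\tag{25}$$

**Bound on the cone.** Consider inputs $\lambda x$ and $\mu y$, with $x,y\in K$ and $\lambda\ge\mu>0$. Put $A=\|x_L\|$ and $B=\|y_L\|$. The output distance and its prediction $D_L$ are the lengths of the planar vectors
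$$\big(\lambda A-\mu B,\ \sqrt{2\lambda\mu ABh_L}\big)\qquad\text{and}\qquad\big(\lambda-\mu,\ \sqrt{2\lambda\mu\bar h_L}\big).$$
The first coordinates differ by $(\lambda-\mu)(A-1)+\mu(A-B)$, which is $O(\varepsilon_1D_L)$ by (6) and (25). The second coordinates differ by $O(\varepsilon D_L)$ by (5) and (6). This proves (7) once $\varepsilon_1\le c\delta$. $\square$

## Appendix C: Proof of Theorem 5

We need an elementary Sudakov-type estimate for martingales. Its proof uses the soft-maximum function familiar from Gaussian comparison arguments [18].

**Proposition 10.** *Let $X(0),\dots,X(\nu)$ be a martingale in $\mathbb R^N$ with an arbitrary deterministic starting point, where $N\ge4$ and $\log N\le c\nu$. Suppose that, conditionally on the past, each increment $\xi$ satisfies $\|\xi_a\|_{\psi_1}\le C$ for all $a$ and $\mathbb E(\xi_a-\xi_b)^2\ge1$ for $a\ne b$. Then*
$$\mathbb P\Big(\max_a|X_a(\nu)|\ge c\sqrt{\nu\log N}\Big)\ge c .$$

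*Proof:* Let $\tilde X$ be obtained from $X$ by subtracting the average of its coordinates. Put $\beta=\sqrt{\log(N/2)/\nu}$ and
$$\phi=\frac1\beta\log\Big(\frac1N\sum_ae^{\beta\tilde X_a}\Big),\qquad\pi_a=\frac{e^{\beta\tilde X_a}}{\sum_be^{\beta\tilde X_b}}.$$
Then $0\le\phi\le\max_a\tilde X_a$.

Consider one step, and let $\zeta_a=\xi_a-\sum_b\pi_b\xi_b$. The conditional mean of the increment of $\phi$ is $\beta^{-1}\mathbb E\log(1+U)$, where
$$U=\sum_a\pi_a\big(e^{\beta\zeta_a}-1-\beta\zeta_a\big)\ge0 .$$
As $\beta$ is small, the $\psi_1$ bound gives $\mathbb EU^2\le C\beta^4$ and
$$\mathbb EU\ge\frac{\beta^2}4\sum_{a,b}\pi_a\pi_b\,\mathbb E(\xi_a-\xi_b)^2-C\beta^3\ge\frac{\beta^2}4\big(1-\max_a\pi_a\big)-C\beta^3 .$$
The mean increment of $\phi$ is always nonnegative. Since $\log(1+U)\ge U-U^2/2$, it is at least $\beta/16$ when $\max_a\pi_a\le1/2$.

If some $\pi_a$ exceeds $1/2$, then $\max_a\tilde X_a\ge\beta^{-1}\log(N/2)=\nu\beta$. This maximum is a nonnegative submartingale. Let $\mu$ be its mean at time $\nu$. By Markov's inequality, at each step the event $\max_a\pi_a>1/2$ has probability at most $\mu/(\nu\beta)$. Therefore
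$$\mu\ge\frac{\nu\beta}{16}\Big(1-\frac{\mu}{\nu\beta}\Big),$$
that is, $\mu\ge\nu\beta/17$.

Let $Y=\max_a|X_a(\nu)|$. We have $\mathbb EY\ge\mu/2\ge c\sqrt{\nu\log N}$, and Jensen's inequality gives $\mathbb EY\ge\max_a|X_a(0)|$. Bernstein's inequality and a union bound give
$$\|Y\|_{L_2}\le\max_a|X_a(0)|+C\sqrt{\nu\log N}\le C\,\mathbb EY.$$
The Paley–Zygmund inequality completes the proof. $\square$

### Part (i)

Let $v$ be the first column of $M_1$, and let $M'$ consist of the other columns. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $M_1^TM_1$. Then $\lambda_+-\lambda_-\ge2\|M'^Tv\|$ and $\lambda_-\le\|v\|^2$. The ratio $\|M'^Tv\|/\|v\|^2$ is distributed as $\chi_{k-1}/\chi_m$, with independent chi variables. So, with probability at least $1/2$,
$$\lambda_+\ge(1+c\sqrt{k/m})\lambda_- .$$

We have $\|\rho(M_1x)\|^2+\|\rho(-M_1x)\|^2=\|M_1x\|^2$. Choosing the signs of the extreme eigenvectors, we find unit vectors $x,y$, depending only on $M_1$, with $\|x_1\|^2\ge\lambda_+/2$ and $\|y_1\|^2\le\lambda_-/2$. If $y_1=0$, the pair $(y,2y)$ violates (7).

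Otherwise, condition on $M_1$. The factors by which the later layers multiply the lengths of $x_1$ and $y_1$ are exchangeable, because an orthogonal map swaps $\hat x_1$ and $\hat y_1$. Thus, with total probability at least $1/4$, either $y_1=0$ or
$$\|x_L\|^2\ge(1+c\sqrt{k/m})\|y_L\|^2.\tag{26}$$

Suppose (26) holds and (7) holds for all pairs. The pair $(y,2y)$ gives $\|y_L\|^2\ge1/2$. Put $s=1/L$. The pairs $((1+s)x,y)$ and $(x,(1+s)y)$ have the same prediction $D_L^2$, which is at most $CL^{-2}$ by (4). Their squared output distances differ by $(2s+s^2)(\|x_L\|^2-\|y_L\|^2)$. Hence $\|x_L\|^2-\|y_L\|^2\le C\delta/L$.

Together with (26), this gives $\sqrt{k/m}\le C\delta/L$. That contradicts $m\le c\delta^{-2}kL^2$ when $c$ is small. $\square$

### Part (ii)

It suffices to treat $\varepsilon\le c_0$, for a small constant $c_0$. Otherwise we pass to the sphere of a subspace of dimension $\lfloor c_0^2m/(L\log(2L))\rfloor\ge2$, for which $\varepsilon\in[c_0/2,c_0]$.

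**An almost regular simplex.** By a volume bound, there are points $x^0,\dots,x^N\in K$ at mutual distances at least $L^{-1/2}$, with $N+1=\lceil L^{(k-1)/2}\rceil$. Thus $\log N\asymp k\log L$. Let $\Omega$ be the event that Proposition 6 and (13) hold for all pairs of these points, with $t=Ck\log L$. We may arrange $\mathbb P(\Omega^c)\le1/L$.

By (4), every such pair has $h_0\ge F^j(2)$ for $j=\lceil C\sqrt L\rceil$. Hence $F^{\ell+j}(2)\le\bar h_\ell\le F^\ell(2)$. Using (4) again, for $\ell\ge L/2$,
$$\bar h_\ell=(1+O(L^{-1/2}))F^\ell(2).$$
Call layer $\ell$ *regular* if the vectors $x^a_\ell$ are nonzero and all their pairs have $h_\ell/F^\ell(2)\in[0.99,1.01]$. For large $L$ and small $c_0$, every layer with $L/2\le\ell\le L$ is regular on $\Omega$.

**Separated increments.** Suppose layer $\ell\ge L/2$ is regular. Let $v_a$ be the unit vector in the direction of $\hat x^a_\ell-\hat x^0_\ell$. The cosine rule gives $|\langle v_a,v_b\rangle|\le2/3$ for $a\ne b$.

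Let $f^a$ be the function (12) for the pair $(x^0,x^a)$ in layer $\ell+1$. The angle of this pair is $O(1/L)$. Its gates therefore differ with probability $O(1/L)$, and $h_\ell/F(h_\ell)=1+O(1/L)$. By Hölder's inequality, $f^a$ is within $CL^{-1/4}$ in $L_2$ of
$$2\cdot\mathbf 1\{\langle g,\hat x^0_\ell\rangle>0\}\big(\langle g,v_a\rangle^2-\langle g,\hat x^0_\ell\rangle^2\big).$$
By the symmetry $g\mapsto-g$, the squared $L_2$-distance between two of these functions is $8(1-\langle v_a,v_b\rangle^2)\ge4$. So $\|f^a-f^b\|_{L_2}\ge1$ for large $L$.

**Accumulation over the last layers.** Let $\gamma\le1/4$ be a small constant. Assume $L\ge1/\gamma$, and put $L_1=L-\lceil\gamma L\rceil\ge L/2$. Let $e^a_\ell$ and $Z^a_\ell$ be the quantities in (13) for the pair $(x^0,x^a)$, with $e^a_\ell=0$ when it is undefined.

Condition on the first $L_1$ layers. Start a martingale at $(me^a_{L_1})_{a=1}^N$, and add $(f^a(g_{\ell i}))_a$ for each later neuron $(\ell,i)$. When layer $\ell-1$ is not regular, add instead a vector of independent auxiliary random signs. This martingale has $\nu=m\lceil\gamma L\rceil$ steps and satisfies the hypotheses of Proposition 10.

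No replacement occurs on $\Omega$. Thus, with probability at least $c-1/L$, the event $\Omega$ holds and
$$\max_a\Big|e^a_{L_1}+\sum_{\ell=L_1+1}^LZ^a_\ell\Big|\ge c\sqrt\gamma\,\varepsilon .$$

On $\Omega$ we have $|e^a_\ell|\le C\varepsilon$. For $\ell>L_1$, the coefficients in (13) satisfy $0\le1-\lambda_\ell\le C/L$. Summing (13) gives
$$\Big|e^a_L-e^a_{L_1}-\sum_{\ell=L_1+1}^LZ^a_\ell\Big|\le C\gamma\varepsilon+C\varepsilon^2 .$$
The constants in the last two displays do not depend on $\gamma$. Choose $\gamma$ small, and then $c_0$ small and $L$ large. It follows that $\max_a|e^a_L|\ge c\varepsilon$ with probability at least $c$. Since $e^a_L=\log(h_L/\bar h_L)$ for the pair $(x^0,x^a)$, this proves (ii). $\square$
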